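# CORNERS AND THE DIMENSIONALITY REDUCTION PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $q$-smooth regression-type function on $[0,1]^d$ that follows an additive or a multiplicative projection pursuit model of dimension $r<d$ can be estimated in $L_1$ at the rate $n^{-q/(2q+r)}$. We determine how far this extends to $L_v$. The conditional family is known, bi-Lipschitz in $L_1$ and satisfies a quadratic Kullback bound, the design density is bounded above and below, and the $\phi$-mixing coefficients are summable. With at least one ridge component, the minimax exponent is $\min\{q/(2q+r),\,(q+d/v)/(2q+d)\}$. Stone's exponent is thus valid exactly for $v\le v^*=d(2q+r)/(q(d-r))$. The bounds agree up to constants for the additive model when $v\ne v^*$, and up to a factor $n^\epsilon$, for every $\epsilon>0$, in the remaining cases. For sums of ridge functions, the principle fails for large $v$ on every bounded convex design region.

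*Key words and phrases:* Additive and multiplicative models, caps of convex bodies, dimensionality reduction, $L_v$-risk, minimax lower bound, minimum distance estimation, $\phi$-mixing, projection pursuit.

## 1. Introduction

The accuracy with which a regression function can be estimated deteriorates with the number of its arguments. For $q$-smooth functions of $d$ variables the optimal rate is $n^{-q/(2q+d)}$ in every $L_v$-distance, $1\le v<\infty$ (Stone (1982)). According to the *dimensionality reduction principle* of Stone (1985), $d$ should be replaced by $r$ when the function is built from components of at most $r$ variables.

In $L_2$, the principle holds for additive and interaction models (Stone (1985, 1994)) and for projection pursuit (Chen (1991)). Nicoleris and Yatracos (1997) established it in $L_1$ for sums and products of ridge functions and interactions. Their function $\theta$ is of regression type, that is, any parameter of a known conditional family. Yatracos (2004) extended the result to observations with summable $\phi$-mixing coefficients, and recalled the expectation of Chaudhuri (1991) that, for simple additive models, the principle holds in all $L_v$.

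For $v>2$, Goldenshluger and Lepski (2009) obtain dimension-reduced rates, up to logarithms, for additive multi-index models in Gaussian white noise. Their directions are linearly independent and the loss is computed inside the region of observation. Serdyukova (2026) gives pointwise lower bounds with a logarithmic price for an unknown orientation.

In this work the models and assumptions of Yatracos (2004) are kept, and the loss is the $L_v$-distance over the whole cube. When a ridge component is present, the exponent $q/(2q+r)$ is shown to be valid if and only if
$$v\le v^*=\frac{d(2q+r)}{q(d-r)}. \tag{1.1}$$
For larger $v$ the minimax exponent is $(q+d/v)/(2q+d)$, which at $v=\infty$ is that of an unrestricted function of $d$ variables. For example, with $q=2$ the principle already fails in $L_4$ for one ridge function of three variables.

The lower bound comes from a ridge function supported at a corner. Ridge functions supported on caps were used in noiseless recovery by Mayer, Ullrich and Vybíral (2015) and by Doerr and Mayer (2021). The effect of a vanishing design density on univariate pointwise rates was found by Gaïffas (2005).

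The main task is to prove that nothing worse can happen. Directions may be arbitrarily close, components may cancel, factors may vanish, the design density is unknown, and $\theta(x)$ need not have an unbiased estimate. We construct a local estimate of $\theta$ that does not require estimating its components.

## 2. Motivation, the models, the tools

Two questions are addressed.

1) For which distances is the optimal rate determined by the model dimension?

2) Does the answer depend on the shape of the design region?

Let $\mathcal X\subset R^d$, $d\ge2$, be a convex body, that is, a compact convex set with interior points. The volume of a set $D$ is $|D|$, and $\|\cdot\|_{v,\mathcal Y}$ is the Lebesgue $L_v$-norm on $\mathcal Y$. The second index is omitted when $\mathcal Y=\mathcal X$. The letters $c,C$ denote positive constants independent of $n$ and $\theta$, and $a_n\sim b_n$ means $ca_n\le b_n\le Ca_n$. Rates are stated for large $n$.

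Let $q=p+\alpha$, with $p\ge0$ an integer and $0<\alpha\le1$, and fix $L\ge1$. The class $\Theta_{q,k}$ consists of the functions on $R^k$ whose derivatives of order at most $p$ are bounded by $L$, those of order $p$ being $\alpha$-Hölder with constant $L$. Fix nonempty proper subsets $e_1,\dots,e_{K_2}$ of $\{1,\dots,d\}$.

*The additive super-model.*
$$\theta(x)=\sum_{j=1}^{K_1}\theta_j(b_j^Tx)+\sum_{j=1}^{K_2}\psi_j(x_{e_j}).$$

*The multiplicative super-model.*
$$\theta(x)=\prod_{j=1}^{K_1}\theta_j(b_j^Tx)\prod_{j=1}^{K_2}\psi_j(x_{e_j}).$$

The ridge profiles $\theta_j\in\Theta_{q,1}$, the interactions $\psi_j\in\Theta_{q,|e_j|}$ and the unit vectors $b_j$ are unknown, and $K_1+K_2\ge1$. Either class is denoted by $\Theta$. The model dimension is $r=\max(1,|e_1|,\dots,|e_{K_2}|)$. On $\mathcal X$, the elements of $\Theta$ take values in a compact interval $G$.

DEFINITION 2.1. For a unit vector $b$, the volume of the cap of depth $s$ is
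$$\Gamma_b(s)=\big|\{x\in\mathcal X:\ b^Tx\le s+\min_{z\in\mathcal X}b^Tz\}\big|.$$

By convexity, $\Gamma_b(2s)\le2^d\Gamma_b(s)$, and $\Gamma_b(s)\ge cs^d$ for $s\le1$.

DEFINITION 2.2. Let $\Delta_yu(z)=u(z+y)-u(z)$, and let $D_1,\dots,D_J$ be convex bodies containing $0$. A function $u$ on $R^d$ is *$\rho$-flat of order $m$* along these sets if
$$|\Delta_{y_1}^m\cdots\Delta_{y_J}^mu(z)|\le\rho\qquad\text{for all }z\in R^d,\ y_j\in D_j.$$

Annihilating each ridge term along its own level sets is a classical device; see Diaconis and Shahshahani (1984). Expanding the differences of a $\rho$-flat function gives
$$\Big|u(z)-\sum_{k\ne0}\gamma_k\,u(z+y(k))\Big|\le\rho,\qquad y(k)=\sum_jk_jy_j, \tag{2.1}$$
where $k\in\{0,\dots,m\}^J$, and the $\gamma_k$ are integers with $\sum|\gamma_k|\le2^{mJ}$.

For a stationary sequence, $\phi(n)$ is the supremum of $|P(F'\mid F)-P(F')|$ over $k$, events $F$ of positive probability determined up to time $k$, and events $F'$ determined from time $k+n$ on. Small regions call for an exponential bound that involves the variance. The following one is obtained by a stopping argument of the kind used in Peligrad (1985).

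PROPOSITION 2.1. *Let $\{W_i\}$ be stationary and centered, with $|W_i|\le M$, $EW_i^2\le\sigma^2$ and $\sum\phi(n)\le\phi^*$. There is $C=C(\phi^*)$ such that*
$$P\Big[\Big|\sum_{i=1}^nW_i\Big|>C(\sigma\sqrt{nu}+Mu)\Big]\le e^{-u},\qquad u\ge1.$$

The geometric tools follow. For $x\in[0,1]^d$, let $t_i(x)=\min(x_i,1-x_i)$, and let $T(x)$ be the product of the $d-1$ largest of these numbers.

PROPOSITION 2.2. a) *A sum of independent vectors, uniform on convex bodies $F_1,\dots,F_l$, has density at most $2^{ld}/|F_1+\dots+F_l|$.*

b) *Let $\mathcal Y$ be convex, and let $u$ be $\rho$-flat of order $m$ along $D_1,\dots,D_J\subset\mathcal Y-x$, with all $|D_j|\ge V$. Then, with $C=C(d,m,J)$,*
$$|u(x)|\le\rho+CV^{-1/v}\|u\|_{v,\mathcal Y},\qquad v\ge1.$$

c) *For $x\in[0,1]^d$, unit vectors $b_1,\dots,b_l$ and $h_1,\dots,h_l\in(0,1]$,*
$$\big|\{z\in[0,1]^d:\ |b_i^T(z-x)|\le h_i,\ i\le l\}\big|\ge c(d,l)\,T(x)\,h_1\cdots h_l.$$

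## 3. The assumptions, minimum distance estimation, the blocks

The observations are $(X_1,Y_1),\dots,(X_n,Y_n)$. Given $X_i=x$, the response $Y_i$ has law $P_{x,\theta(x)}$ with density $f(y\mid x,\theta(x))$. The assumptions are those of Yatracos (2004).

(A1) The sequence $\{(X_i,Y_i)\}$ is stationary and $\sum\phi(n)\le\phi^*<\infty$.

(A2) $c_1|t-s|\le\int|f(y\mid x,t)-f(y\mid x,s)|\,dy\le c_2|t-s|$ for $x\in\mathcal X$ and $s,t\in G$, where $c_1>0$.

(A3) The family $f$ is known.

(A4) The density $g$ of $X_1$ satisfies $0<g_0\le g\le g_1<\infty$ on $\mathcal X$.

(A5) The Kullback information satisfies $K(P_{x,s},P_{x,t})\le c_3(s-t)^2$.

The minimax risk is
$$\mathcal R_n(v)=\inf_{\hat\theta}\sup E\|\hat\theta-\theta\|_v.$$
The supremum runs over $\theta\in\Theta$ and all sequences satisfying (A1) and (A4) with the given constants. Assumption (A5) is used only for lower bounds.

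For functions $a,a'$ with values in $G$, consider the sets of Yatracos (1985, 1989),
$$A_{a,a'}(x)=\{y:\ f(y\mid x,a(x))>f(y\mid x,a'(x))\}.$$
Given a weight $\omega\ge0$, let $\bar Z_{a,a'}$ be the sample mean of
$$Z_{a,a'}=\omega(X)\big[P_{X,a(X)}(A_{a,a'}(X))-I\{Y\in A_{a,a'}(X)\}\big].$$
Then $|Z_{a,a'}|\le\omega(X)$, and (A2) and (A4) give
$$c\int\omega|a-a'|-C\int\omega|a'-\theta|\ \le\ EZ_{a,a'}\ \le\ C\int\omega|a-\theta|. \tag{3.1}$$

Two weights are used. The first gives a local, penalized minimum distance estimate; compare Devroye and Lugosi (2001). Write $[u]_R=|R|^{-1}\int_R|u|$.

PROPOSITION 3.1. *Assume* (A1)–(A4). *Let $R\subset\mathcal X$ have positive volume. Let $\mathcal C$ be a countable family of functions from $R$ to $G$, with numbers $\ell(a)$ such that $\sum_a e^{-\ell(a)}\le1$. There is an estimate $\hat a$ such that, for $1\le v<\infty$,*
$$\big(E[\hat a-\theta]_R^v\big)^{1/v}\le C\inf_{a\in\mathcal C}\Big\{[a-\theta]_R+\Big(\frac{1+\ell(a)}{n|R|}\Big)^{1/2}\Big\}.$$
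*The constant does not depend on $R$ or $\mathcal C$.*

The second weight is the one Goldenshluger (2009) used for aggregation in $L_v$. It is combined with selection by pairwise tests, as in Le Cam (1973) and Birgé (2006).

PROPOSITION 3.2. *Assume* (A1)–(A4). *Let $2\le v<\infty$, $\mathcal Y\subset\mathcal X$, and let $h,\kappa>0$ be such that*
$$\|u\|_{\infty,\mathcal Y}\le C\big(h^q+h^{-\kappa/v}\|u\|_{v,\mathcal Y}\big),\qquad u\in\Theta-\Theta. \tag{3.2}$$
*From given $a_1,\dots,a_N\in\Theta$ one can select $\hat a$ with*
$$E\|\hat a-\theta\|_{v,\mathcal Y}\le C\min_i\|a_i-\theta\|_{v,\mathcal Y}+Ch^{q+\kappa/v}\Big\{1+\Big(\frac{\log2N}{nh^{2q+\kappa}}\Big)^{1/2}\Big\}.$$

These estimates are applied to separate blocks of consecutive observations. Given $J$, put $i_n=\lceil(\log_2n)/8\rceil$. For each nonempty $S\subset\{1,\dots,J\}$ and $0\le i<i_n$, reserve a block of length $\lfloor2^{-J-3-i}n\rfloor$. Reserve a final block of length $\lfloor n/4\rfloor$, and separate the blocks by gaps of length $\lfloor n/(2^{J+1}i_n)\rfloor$.

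Let $E^*$ denote expectation when the blocks are independent, each keeping its own law. Decoupling one block from its predecessors costs, in total variation, at most the value of $\phi$ at the gap. Since $\phi(k)\le\phi^*/k$, the expectations $E$ and $E^*$ of a bounded loss differ by at most $C(\log n)^2/n$. This is negligible for all the rates below, so it suffices to bound risks under $E^*$.

## 4. Rates of convergence

Put
$$\beta_\kappa(v)=\frac{q+\kappa/v}{2q+\kappa},\qquad v_\kappa=\frac{\kappa(2q+1)}{q(\kappa-1)}.$$
Then $\beta_d(v^*)=q/(2q+r)$, $\beta_\kappa(v_\kappa)=q/(2q+1)$, and $2<v_d\le v^*$.

The lower bounds come first. They hold for every family satisfying (A5), even with independent observations and known $g$.

PROPOSITION 4.1. *Assume* (A4) *and* (A5), *in either super-model.*

a) *If $\mathcal X=[0,1]^d$ or $K_2=0$, then $\mathcal R_n(v)\ge cn^{-q/(2q+r)}$ for $1\le v\le\infty$.*

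b) *Let $K_1\ge1$ and $2\le v\le\infty$. If $\inf_b\Gamma_b(s)\le Cs^\kappa$ for small $s$, then $\mathcal R_n(v)\ge cn^{-\beta_\kappa(v)}$. The condition holds with $\kappa=d$ for the cube, and with $\kappa=(d+1)/2$ for every $\mathcal X$.*

c) *If $K_1\ge1$ and $\mathcal X$ is a ball, then $\mathcal R_n(v)\ge c((\log n)/n)^{\beta_\kappa(v)}$ with $\kappa=(d+1)/2$.*

The next proposition is the key to the upper bounds. A flat function can be estimated at a point as accurately as if it were nearly constant on a set of volume $\min_j|D_j|$. No logarithm is lost, and the relative position of the $D_j$ is irrelevant.

PROPOSITION 4.2. *Assume* (A1)–(A4). *Let $x\in\mathcal X$, $\rho$, $m$ and convex bodies $0\in D_j\subset\mathcal X-x$, $j\le J$, be given, with all $|D_j|\ge V$. For $1\le v<\infty$ there is an estimate $\tilde\theta(x)$ such that, whenever $\theta$ is $\rho$-flat of order $m$ along the $D_j$,*
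$$\big(E^*|\tilde\theta(x)-\theta(x)|^v\big)^{1/v}\le C\eta,\qquad\eta=\rho+(nV)^{-1/2}.$$
*The constant does not depend on $x$, $\rho$, $V$ or the sets.*

The main result follows.

PROPOSITION 4.3. *Let $\mathcal X=[0,1]^d$ and assume* (A1)–(A5).

a) *In the additive super-model with $K_1\ge1$,*
$$\mathcal R_n(v)\sim\begin{cases}n^{-q/(2q+r)},&1\le v<v^*,\\ n^{-(q+d/v)/(2q+d)},&v^*<v\le\infty,\end{cases}$$
*and $c\le n^{q/(2q+r)}\mathcal R_n(v^*)\le C(\log n)^{1/2}$.*

b) *In the multiplicative super-model with $K_1\ge1$, for $1\le v\le\infty$ and every $\epsilon>0$,*
$$cn^{-\beta}\le\mathcal R_n(v)\le C_\epsilon n^{-\beta+\epsilon},\qquad\beta=\min\Big\{\frac q{2q+r},\frac{q+d/v}{2q+d}\Big\}.$$

c) *In the additive super-model with $K_1=0$, $\mathcal R_n(v)\sim n^{-q/(2q+r)}$ for all $1\le v<\infty$.*

Part c) confirms Chaudhuri's expectation for finite $v$ when the conditional family is known. It also shows that the failure in a) is due to oblique directions. On other design regions, the caps take the role of the corners.

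PROPOSITION 4.4. *Assume* (A1)–(A5) *in the additive super-model with $K_2=0$. Suppose that $\inf_b\Gamma_b(s)\ge cs^\kappa$ for small $s$, where $\kappa>1$. Then*
$$\mathcal R_n(v)\sim n^{-q/(2q+1)}\quad(1\le v<v_\kappa),\qquad\mathcal R_n(v)\le C\Big(\frac{\log n}n\Big)^{\beta_\kappa(v)}\quad(v_\kappa<v\le\infty).$$

Combining this with Proposition 4.1 answers the second question.

COROLLARY 4.1. *Assume* (A1)–(A5) *in the additive super-model with $K_2=0$. On every convex body, the rate $n^{-q/(2q+1)}$ is attainable if*
$$v<\frac d{d-1}\Big(2+\frac1q\Big),$$
*and is not attainable if*
$$v>\frac{d+1}{d-1}\Big(2+\frac1q\Big).$$
*The first threshold is exact for the cube and the second for the ball. Above its threshold, the ball has $\mathcal R_n(v)\sim((\log n)/n)^{\beta_\kappa(v)}$ with $\kappa=(d+1)/2$.*

## 5. Concluding remarks

Under (A1)–(A5), the exponent in Yatracos (2004) extends on the cube from $L_1$ to $L_{v^*}$ and, when a ridge term is present, no further. The obstruction is geometric: it involves neither dependence nor uncertainty about the direction.

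The exact order at the critical value of $v$ has not been determined, nor whether the factor $n^\epsilon$ in the multiplicative model can be removed. The estimates depend on $v$, $q$ and the constants in the assumptions, and no claim is made about their computational cost.

## Appendix

PROOF OF PROPOSITION 2.1. We may assume $\sigma\le M$. Let $S_k$ be the partial sums and $s_n=\max_{k\le n}(ES_k^2)^{1/2}$. Correlations between past and future at lag $m$ are at most $2\phi(m)^{1/2}\le Cm^{-1/2}$ (Ibragimov (1962)). Removing $m=\lceil n^{1/3}\rceil$ terms after the $n$-th gives
$$s_{2n}\le\{2(1+Cm^{-1/2})\}^{1/2}s_n+m\sigma.$$
By iteration, $s_n\le C\sigma\sqrt n$.

Now fix $m$ with $\phi(m)\le1/32$, and let $l=\lceil n/u\rceil$. Take $\lambda=C(\sigma\sqrt l+M)$ so large that $mM\le\lambda/4$ and $P(|S_k|>\lambda/4)\le1/64$ for $k\le l$. Given that $|S_k|$ first exceeds $\lambda$ at a time $k\le l$, discard the next $m$ terms. By mixing, $|S_l|>\lambda/2$ then has conditional probability at least $1-1/32-1/64$. Hence $P(\max_{k\le l}|S_k|>\lambda)\le1/32$.

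Let $\tau_0=0$, and let $\tau_{i+1}$ be the first $k>\tau_i$ with $|S_k-S_{\tau_i}|>2\lambda$. Discarding $m$ terms again, the conditional probability of $\tau_{i+1}-\tau_i\le l$, given the past at $\tau_i$, is at most $1/16$.

Put $j=\lceil u\rceil$. If $\tau_{2j}\le n$, at least $j$ of the first $2j$ increments are at most $l$. This has probability at most $\binom{2j}j16^{-j}\le e^{-u}$. Otherwise $|S_n|\le2j(2\lambda+M)\le C(\sigma\sqrt{nu}+Mu)$. ∎

PROOF OF PROPOSITION 2.2. a) The case $l=1$ is clear. For $l\ge2$, the density is proportional to the volume of parallel $(l-1)d$-dimensional sections of $F_1\times\dots\times F_l$. By the Brunn–Minkowski inequality, its power $1/((l-1)d)$ is concave on $F=\sum F_i$. On $(z+F)/2$, which has volume $2^{-d}|F|$, the density is therefore at least $2^{-(l-1)d}$ times its value at $z\in F$. The bound follows by integration.

b) In (2.1), take $z=x$ and independent $y_j$, uniform on $D_j/(mJ)$. For $k\ne0$, the point $x+y(k)$ lies in $\mathcal Y$ and has density at most $C/V$. Take expectations and apply Hölder's inequality.

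c) Suppose that $t_1(x)$ is the smallest of the $t_i(x)$. Put $F=[-1/2,1/2]\times\prod_{i\ge2}[-t_i(x),t_i(x)]$. One of the halves $F\cap\{\pm y_1\ge0\}$ lies in $[0,1]^d-x$.

Cut $F/2$ by slabs of width $h_i$ orthogonal to $b_i$, $i\le l$. There are at most $C/\prod h_i$ pieces, so one piece $F'$ has volume at least $cT(x)\prod h_i$. The set $F'-F'$ is at least as large, is symmetric, lies in $F$, and satisfies $|b_i^Ty|\le h_i$ for all $i$. Half of it lies in $[0,1]^d-x$. ∎

PROOF OF PROPOSITION 3.1. Take $\omega=I_R/|R|$, and put
$$\pi(t)=C\Big\{\Big(\frac t{n|R|}\Big)^{1/2}+\frac t{n|R|}\Big\}.$$
By Proposition 2.1, a union bound and the subadditivity of $\pi$, there is a random $\xi\ge1$, with $P(\xi>u)\le e^{-u}$ for $u\ge1$, such that for all pairs
$$|\bar Z_{a,a'}-EZ_{a,a'}|\le\pi(\ell(a))+\pi(\ell(a'))+\pi(\xi).$$
Let $\hat a$ minimize, to within $\pi(1)$, the nonnegative criterion
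$$Q(a)=\pi(\ell(a))+\sup_{a'}\{\bar Z_{a,a'}-\pi(\ell(a'))\}.$$
For each $a$, (3.1) gives
$$Q(a)\le C[a-\theta]_R+2\pi(\ell(a))+\pi(\xi),$$
$$Q(\hat a)\ge c[\hat a-a]_R-C[a-\theta]_R-2\pi(\ell(a))-\pi(\xi).$$
Thus $[\hat a-\theta]_R\le C\{[a-\theta]_R+\pi(\ell(a)+\xi)\}$. The left side is bounded, so the linear term of $\pi$ can be dropped after increasing $C$. Integrate over $\xi$. ∎

PROOF OF PROPOSITION 3.2. All norms are over $\mathcal Y$, and candidates that agree there are identified. For a pair $a\ne a'$ put
$$s=\|a-a'\|_v,\qquad U=\|a-a'\|_\infty,\qquad\omega=(|a-a'|/s)^{v-1}I_{\mathcal Y}.$$
Then $\int\omega|a-a'|=s$ and $\|\omega\|_{v/(v-1)}=1$. Also $\|\omega\|_2^2\le(U/s)^{v-2}$ and $\|\omega\|_\infty=(U/s)^{v-1}$.

Say that $a'$ beats $a$ if $\bar Z_{a,a'}\ge\bar Z_{a',a}$. Let $Q(a)$ be the largest distance from $a$ to a candidate that beats it, or zero if there is none, and let $\hat a$ minimize $Q$. In each pair one candidate beats the other, so $\|\hat a-a\|_v\le Q(a)$ for every $a$.

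Let $a$ be nearest to $\theta$. Suppose that $s=\lambda h^{q+\kappa/v}$ with $\lambda\ge1$, and that $s\ge C\|a-\theta\|_v$ for a large $C$. By (3.1), $E(Z_{a,a'}-Z_{a',a})\le-cs$. By (3.2), $U\le C\lambda h^q$. Since $U$ is also bounded, Proposition 2.1 gives
$$P(a'\text{ beats }a)\le C\exp(-cns^vU^{2-v})\le C\exp(-c\lambda^2nh^{2q+\kappa}).$$
Sum over $a'$ and integrate the resulting tail bound for $Q(a)$. ∎

PROOF OF PROPOSITION 4.1. Setting the other components equal to $0$, or to $1$ in the multiplicative model, shows that each single component belongs to $\Theta$. For independent samples, the Kullback information between $\theta$ and $\theta'$ is at most $Cn\|\theta-\theta'\|_2^2$. We use the lemmas of Assouad, Le Cam and Fano (Tsybakov (2009), Chapter 2).

a) This bound is classical (Stone (1982), Yatracos (1988)). Let $h=n^{-1/(2q+r)}$. In a component of dimension $r$, place of the order of $h^{-r}$ disjoint smooth bumps of width $h$ and height $ch^q$. For a ridge component, use the middle third of the range of $b^Tx$. Each bump has $L_1$-norm of order $h^{q+r}$, and its Kullback information is a small constant. Assouad's lemma gives $\mathcal R_n(1)\ge ch^q$, and $\mathcal R_n(v)\ge c\mathcal R_n(1)$.

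b) Let $h_0=n^{-1/(2q+\kappa)}$, and choose $b$ with $\Gamma_b(h_0)\le C_0h_0^\kappa$. Choose $h\ge h_0$ with $nh^{2q}\Gamma_b(h)=C_0$; then $h\to0$. Let $\Phi$ be smooth, equal to $1$ on $[0,1]$ and supported in $[-2,2]$. Compare the zero function with
$$\theta_b(x)=ch^q\,\Phi\Big(\frac{b^Tx-\min_{z\in\mathcal X}b^Tz}h\Big).$$
For small $c$ this belongs to $\Theta$. The Kullback information is at most $Cnh^{2q}\Gamma_b(2h)\le C$, whereas
$$\|\theta_b\|_v\ge ch^q\Gamma_b(h)^{1/v}\ge ch_0^{q(1-2/v)}n^{-1/v}=cn^{-\beta_\kappa(v)}.$$
The two-point bound applies.

For the cube, $b=d^{-1/2}(1,\dots,1)^T$ has $\Gamma_b(s)\le Cs^d$. Every convex body lies in a ball that it touches, and a cap of the ball has volume of order $s^{(d+1)/2}$.

c) Take $h=((\log n)/n)^{1/(2q+\kappa)}$. The ball has at least $ch^{-(d-1)/2}$ disjoint caps of depth $2h$. The corresponding $\theta_b$ are at mutual distances at least $ch^{q+\kappa/v}$. If their heights have a small enough constant, their Kullback informations are at most a small multiple of $\log n$. Apply Fano's lemma. ∎

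PROOF OF PROPOSITION 4.2. Translate $x$ to the origin. For nonempty $S\subset\{1,\dots,J\}$, let $H_S$ be the convex hull of $\bigcup_{j\in S}D_j$. Define
$$R_{S,i}=\frac{2|S|-2^{-i}}{2J}H_S\subset\mathcal X,\qquad\tau_i=\frac{2^{-i}}{4mJ^2},\qquad i\ge0.$$
At level $i$, let the $y_j$ be independent and uniform on $\tau_iD_j$. Let $M_ku(z)$ be the mean of $u(z+y(k))$ over them, and write $S(k)=\{j:k_j\ne0\}$.

By convexity, $y(k)\in2^{-i}H_{S(k)}/(4J)$. For $z\in R_{S,i}$ it follows that
$$z+y(k)\in\begin{cases}R_{S,i+1},&S(k)\subset S,\\ R_{S\cup S(k),0},&\text{otherwise.}\end{cases}$$
Call $k\neq0$ *inner* in the first case and *outer* in the second.

We construct $G$-valued estimates $\tilde\theta_{S,i}$ on $R_{S,i}$, with errors $\mathcal E_{S,i}=[\tilde\theta_{S,i}-\theta]_{R_{S,i}}$, such that
$$(E^*\mathcal E_{S,0}^v)^{1/v}\le C\eta. \tag{A.1}$$
The induction is downward on $|S|$ and, for fixed $S$, downward on $i$. It starts from a constant $\tilde\theta_{S,i_n}$. Fix $S$ and $i<i_n$, put $R=R_{S,i}$, and condition on the blocks already used. By (2.1),
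$$\Big|\theta-\sum_{k\ne0}\gamma_kM_k\theta\Big|\le\rho\quad\text{on }R. \tag{A.2}$$

*Outer terms are already estimated.* Let $S'=S\cup S(k)\ne S$. The set $R+\sum_jk_j\tau_iD_j$ contains $\tau_iH_{S'}$. If $z$ is uniform on $R$, Proposition 2.2 a) bounds the density of $z+y(k)$ by $C2^{id}/|H_{S'}|$. Hence
$$[M_k(\theta-\tilde\theta_{S',0})]_R\le C2^{id}\mathcal E_{S',0}. \tag{A.3}$$

*Inner terms need few parameters.* Let $u=\theta-\tilde\theta_{S,i+1}$ on $R_{S,i+1}$, and $u=0$ elsewhere. Then $\int|u|\le2^d|R|\mathcal E_{S,i+1}$.

Choose $j\in S(k)$. By John's ellipsoid theorem, $D_j$ contains a translate of a parallelepiped $\Pi$, centered at $0$, with $|\Pi|\ge c|D_j|$. Fix $0<\varepsilon<1$ and tile $R^d$ by translates of $\Pi'=\varepsilon\tau_i\Pi/2$.

If a convex body $F$ contains $z_0+\tau_i\Pi$ and $w\in\varepsilon\tau_i\Pi$, then $F\cap(F+w)$ contains $(1-\varepsilon)F+\varepsilon z_0$. Apply this to $F=k_j\tau_iD_j$. Translation by $w\in\Pi'-\Pi'$ thus changes the density of $y(k)$ by at most $2d\varepsilon$ in $L_1$, so
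$$\int|M_ku(z+w)-M_ku(z)|\,dz\le2d\varepsilon\int|u|.$$
Let $u_k$ be obtained by averaging $M_ku$ over each tile. Integrating the last inequality over $w\in\Pi'-\Pi'$ and dividing by $|\Pi'|$ gives
$$[M_ku-u_k]_R\le C\varepsilon\,\mathcal E_{S,i+1}. \tag{A.4}$$

The tiles meeting $R$ cover $R$ and lie in a translate of $2R$. Their number is therefore at most $C\varepsilon^{-d}2^{id}|R|/V$. Since $\int|u_k|\le\int|u|$, the mean of $|u_k|$ over these tiles is at most $2^d\mathcal E_{S,i+1}$.

*The estimate.* Let $\mathcal C$ consist of the functions
$$\sum_{k\text{ outer}}\gamma_kM_k\tilde\theta_{S\cup S(k),0}+\sum_{k\text{ inner}}\gamma_k\big(M_k\tilde\theta_{S,i+1}+\eta z_k\big),$$
truncated to $G$. Here $z_k$ takes an arbitrary integer value on each tile, of the tiling for $k$, that meets $R$. Let $\ell$ be the sum of $1+|z_k|$ over these tiles and all inner $k$. Since $\sum_{z\in\mathbb Z}e^{-1-|z|}<1$, we have $\sum e^{-\ell}\le1$. Define $\tilde\theta_{S,i}$ by Proposition 3.1, using block $(S,i)$.

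Consider the candidate $a$ obtained by rounding each $u_k/\eta$. By (A.2)–(A.4),
$$[a-\theta]_R\le C\Big(\eta+\varepsilon\mathcal E_{S,i+1}+2^{id}\sum_{S'\supsetneq S}\mathcal E_{S',0}\Big),$$
and
$$1+\ell(a)\le C\varepsilon^{-d}2^{id}\frac{|R|}V\Big(1+\frac{\mathcal E_{S,i+1}}\eta\Big).$$
The block has at least $cn2^{-i}$ observations, and $(nV)^{-1}\le\eta^2$. The square root in Proposition 3.1 is therefore at most
$$C\big\{\varepsilon^{-d}2^{i(d+1)}\eta(\eta+\mathcal E_{S,i+1})\big\}^{1/2}\le\varepsilon\mathcal E_{S,i+1}+C_\varepsilon2^{i(d+1)}\eta.$$

Put $\mu_i=(E^*\mathcal E_{S,i}^v)^{1/v}$. Using (A.1) for the larger sets $S'$, we obtain
$$\mu_i\le C_1\varepsilon\mu_{i+1}+C_\varepsilon2^{i(d+1)}\eta,$$
where $C_1$ does not depend on $\varepsilon$ or $i$. Choose $\varepsilon$ with $C_1\varepsilon\le2^{-d-2}$. Iteration gives $\mu_0\le C\eta+C2^{-4i_n}\le C\eta$, because $2^{-4i_n}\le n^{-1/2}\le|\mathcal X|^{1/2}\eta$. This proves (A.1).

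*The value at $x$.* At level $0$, put $\tilde\theta(0)=\sum_{k\ne0}\gamma_kM_k\tilde\theta_{S(k),0}(0)$. The vector $y(k)$ lies in $R_{S(k),0}$, and by Proposition 2.2 a) its density is at most $C/|R_{S(k),0}|$. By (2.1), $|\tilde\theta(0)-\theta(0)|\le\rho+C\sum_S\mathcal E_{S,0}$. Now apply (A.1). ∎

PROOF OF PROPOSITIONS 4.3 AND 4.4. The lower bounds are in Proposition 4.1. Take $\kappa=d$ for the cube, and put $h_0=n^{-1/(2q+\kappa)}$. Below, $\mathcal Y$ is either $\mathcal X$ or, for the cube, a subcube of side $t\ge h_0$. The bounds for $v<2$ follow from those for $v=2$.

*Step 1: from points to norms.* Let $2\le v<\infty$. Suppose we have $N$ rules, each assigning sets $D_1,\dots,D_J$ and a number $\rho$ to every $x\in\mathcal Y$. Suppose that one rule satisfies the flatness hypothesis of Proposition 4.2 at every $x$, with bound $\eta(x)$.

Partition $\mathcal Y$ into finitely many cells on which every element of $\Theta$ oscillates by at most $1/n$. For each rule and cell, apply Proposition 4.2 at a point where the bound of that rule is at most twice its infimum on the cell. Extend the estimate as a constant on the cell. For the correct rule, Fubini's theorem and Jensen's inequality bound the expected $L_v$-error by $C(\|\eta\|_{v,\mathcal Y}+1/n)$.

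Replace each of the $N$ estimates by the nearest element, in $L_v(\mathcal Y)$, of a finite $1/n$-net of $\Theta$ in the sup-norm on $\mathcal X$. Select among these on the final block. If (3.2) holds, Proposition 3.2 gives $\hat\theta\in\Theta$ with
$$E^*\|\hat\theta-\theta\|_{v,\mathcal Y}\le C\|\eta\|_{v,\mathcal Y}+\frac Cn+Ch^{q+\kappa/v}\Big\{1+\Big(\frac{\log2N}{nh^{2q+\kappa}}\Big)^{1/2}\Big\}. \tag{A.5}$$

On a cube of side $t$, (3.2) holds in both models with $\kappa=d$ and any $h\le t$. This follows from Proposition 2.2 b) with $m=p+1$ and the single set $\{y\in\mathcal Y-x:\max_i|y_i|\le h\}$.

*Step 2: the rules for the additive model.* A rule corresponds to a choice of $b'_1,\dots,b'_{K_1}$ from a net of the unit sphere of mesh $(n|\mathcal Y|)^{-1/(2q)}/\operatorname{diam}\mathcal Y$. Its $J=K_1+K_2$ sets are
$$\{y\in\mathcal Y-x:\ |b_j'^Ty|\le h\},\qquad\{y\in\mathcal Y-x:\ \max_{i\in e_j}|y_i|\le h\}.$$
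Let $V_j(x,h)$, $j\le J$, be their volumes. Define $h_j(x)$ by $nh_j^{2q}V_j(x,h_j)=1$, and use $h=\max_jh_j(x)$.

This $h$ is at least $(n|\mathcal Y|)^{-1/(2q)}$. For the net points nearest to the true directions, $|b_j^Ty|\le2h$ on the $j$-th set. The difference of order $p+1$ of each component along its own set is then at most $Ch^q$. Hence $\theta$ is $Ch^q$-flat, and
$$\eta(x)\le C\max_jh_j(x)^q.$$

Consider a ridge set. Caps of $\mathcal Y$ of depth $s$, up to the full width, have volume at least $cs^\kappa$. For subcubes, $c$ does not depend on $t$. The volume of a moving slab of fixed width is log-concave in its position, so it is smallest at an end. Therefore
$$V_j(x,h)\ge\min(ch^\kappa,|\mathcal Y|),\qquad h_j(x)\le Ch_0. \tag{A.6}$$

The areas of the sections of $\mathcal Y$ orthogonal to $b_j'$ form a unimodal function. The section through $x$ cuts off, on the side away from the mode, a cap of some depth $s$ and volume $\Gamma$. Monotonicity of the areas and $s\le C\Gamma^{1/\kappa}$ give
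$$V_j(x,h)\ge\Gamma\min(1,h/s)\ge\min(\Gamma,\,ch\Gamma^{1-1/\kappa}).$$
If $h_j(x)>h$, then $V_j(x,h)<(nh^{2q})^{-1}$. Since $h\le Ch_0$ in that case, either term of the minimum yields $\Gamma\le C(nh^{2q+1})^{-\kappa/(\kappa-1)}$. Such points lie in two caps of at most this volume, so
$$|\{x\in\mathcal Y:h_j(x)>h\}|\le\min\big\{|\mathcal Y|,\ C(nh^{2q+1})^{-\kappa/(\kappa-1)}\big\}\,I\{h\le Ch_0\}.$$
Integration against $qvh^{qv-1}dh$ gives
$$\|h_j^q\|_{v,\mathcal Y}\le C\begin{cases}n^{-q/(2q+1)},&v<v_\kappa,\\ n^{-q/(2q+1)}(\log n)^{1/v},&v=v_\kappa,\\ h_0^{q+\kappa/v},&v>v_\kappa.\end{cases} \tag{A.7}$$

For an interaction on a cube of side $t$, $V_j(x,h)\ge h^rt^{d-r}$ when $h\le t$. Thus
$$\|h_j^q\|_{v,\mathcal Y}\le t^{d/v}(nt^{d-r})^{-q/(2q+r)}=h_0^{q+d/v}(t/h_0)^{d/v-d/v^*}. \tag{A.8}$$

*Step 3: the whole region.* Take $\mathcal Y=\mathcal X$, so that $\log2N\le C\log n$.

For the cube, use (A.5) with $h=h_0$. Its last term is at most $Cn^{-\beta_d(v)}(\log n)^{1/2}$. Together with (A.7) and (A.8), this proves Proposition 4.3 a) for $v\le v^*$. If $K_1=0$, there is one rule and no selection is needed, so (A.8) proves c).

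In Proposition 4.4, a difference of two elements of $\Theta$ is $Ch^q$-flat along $2K_1$ slabs. By (A.6) and Proposition 2.2 b), (3.2) holds for all small $h$. Use (A.5) and (A.7) with $h=((\log n)/n)^{1/(2q+\kappa)}$. This proves the claim for finite $v$. For $v=\infty$, apply (3.2) to the estimate obtained for any finite exponent above $v_\kappa$.

*Step 4: the cube with $v^*<v\le\infty$.* To remove the logarithm, we estimate separately at each distance from the vertices. By symmetry it suffices to treat $[0,1/2]^d$.

Fix $w\in(v^*,v)$. For $t=1,1/2,1/4,\dots$ with $t\ge h_0$, put $\mathcal Y_t=[0,t]^d$ and $\Lambda=t/h_0$. Let $\hat\theta_t$ be the estimate of Steps 1 and 2 for $L_w(\mathcal Y_t)$. The net now has mesh $c\Lambda^{-(2q+d)/(2q)}$, so $\log2N\le C\log2\Lambda$. By (A.5) with $h=h_0$, (A.7) and (A.8),
$$\|\hat\theta_t-\theta\|_{w,\mathcal Y_t}=\zeta_th_0^{q+d/w},\qquad E^*\zeta_t\le C(\log2\Lambda)^{1/2}.$$

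Use $\hat\theta_t$ only on the shell $F_t=\{x\in\mathcal Y_t:t/4<\max_ix_i\le t/2\}$. For $x\in F_t$ and $h\le t$, every set of the form used in Step 2 has volume at least $ch^{d-1}t$. For interactions this follows from $r\le d-1$. For slabs, raise the coordinates of $x$ that are below $h/(2d)$ to that value. This moves $x$ by at most $h/2$. Then apply Proposition 2.2 c), rescaled to $\mathcal Y_t$, to the slab of half-width $h/2$ about the new point.

Apply Proposition 2.2 b) to $\hat\theta_t-\theta$, with the sets of both functions and $h=h_0\Lambda^{-1/d}$. With $\nu=\min(q,1/w)/d$, it gives
$$\|\hat\theta_t-\theta\|_{\infty,F_t}\le C(1+\zeta_t)h_0^q\Lambda^{-\nu}.$$
Interpolation between $L_w$ and $L_\infty$ yields
$$\|\hat\theta_t-\theta\|_{v,F_t}\le C(1+\zeta_t)h_0^{q+d/v}\Lambda^{-\nu(1-w/v)}.$$
The expectations sum over $t$ to at most $Ch_0^{q+d/v}$.

A cube of side less than $h_0$ remains at the vertex. There, use $\hat\theta_t$ for the smallest $t$, which has $\Lambda<2$. By (3.2) with $h=h_0$, its expected sup-norm error is at most $Ch_0^q$. This completes Proposition 4.3 a).

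*Step 5: the multiplicative model.* Write $\theta(x)=\prod_{j=1}^K\varphi_j(A_jx)$, where $K=K_1+K_2$ and $A_j$ is either $b_j^T$ or a coordinate projection. Fix $0<\epsilon<1$ and put $\lambda=n^{-\epsilon}$.

Take a smooth, compactly supported kernel of integral one whose moments of orders $1,\dots,p$ vanish. Smooth $\varphi_j$ at the scales $1,\lambda,\lambda^2,\dots$ and take successive differences. This gives $\varphi_j=\sum_{l\ge0}\varphi_{j,l}$, where $|\varphi_{j,l}|\le C\lambda^{(l-1)q}$ and derivatives of $\varphi_{j,l}$ of order $k$ are at most $C_k\lambda^{-lk}$. For an integer $0\le M\le1+1/\epsilon$,
$$\Big|\theta(x)-\sum_{l_1+\dots+l_K\le M}\ \prod_j\varphi_{j,l_j}(A_jx)\Big|\le C\lambda^{(M-K)q}.$$

Approximate the directions from a net of mesh $n^{-3}$, and call the resulting maps $A_j'$. To each term of the last sum assign the set
$$D_l=\{y\in\mathcal X-x:\ |A_j'y|_\infty\le\lambda^{l_j+1},\ j\le K\}.$$
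By Leibniz' rule, the $m$-th difference of that term along $y\in D_l$ is at most $C_m\lambda^m$. Fix $m\ge q(1+1/\epsilon)$. Then $\theta$ is $C\lambda^{(M-K)q}$-flat along the $D_l$. Their number is bounded in terms of $K$ and $\epsilon$, and by repeating sets we make it independent of $M$.

Let $s_1$ be the product of the numbers $\lambda^{l_j+1}$ over the ridge factors, and $s_2$ the product over the interactions. Proposition 2.2 c) gives $|D_l|\ge cT(x)s_1s_2^r$. The interaction constraints alone define a box of volume at least $s_2^r$, and shrinking it by $s_1/\sqrt d$ gives $|D_l|\ge cs_1^ds_2^r$. Take the geometric mean of these bounds with weights $(d-r)/(d-1)$ and $(r-1)/(d-1)$. Since $s_1s_2\ge\lambda^{M+K}$,
$$|D_l|\ge c\,\lambda^{(M+K)r}\,T(x)^{(d-r)/(d-1)}.$$

Define $h(x)\ge1/n$ by $nh(x)^{2q+r}T(x)^{(d-r)/(d-1)}=1$. If $h(x)\le\lambda^K$, choose $M$ with $\lambda h(x)<\lambda^{M+K}\le h(x)$. Otherwise take all the sets equal to $\mathcal X-x$ and $\rho=C$. In both cases,
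$$\eta(x)\le C\lambda^{-2Kq-d}h(x)^q.$$
Because $T(x)^{d/(d-1)}\ge\prod_it_i(x)$, (1.1) gives
$$h(x)^{qv}\le n^{-qv/(2q+r)}\prod_it_i(x)^{-v/v^*}.$$
The product is integrable when $v<v^*$. Since $\log2N\le C\log n$, (A.5) with $h=h_0$ yields
$$E^*\|\hat\theta-\theta\|_v\le Cn^{-q/(2q+r)+(2Kq+d)\epsilon},\qquad2\le v<v^*.$$

For $v\ge v^*$, use the estimate for an exponent $w\in[2,v^*)$. Optimizing $h$ in (3.2) and interpolating gives
$$\|u\|_v\le C\|u\|_w^{(q+d/v)/(q+d/w)},\qquad u\in\Theta-\Theta.$$
The power is at most one, so Jensen's inequality applies. As $w\uparrow v^*$ and $\epsilon\downarrow0$, the resulting exponent of $1/n$ tends to
$$\frac q{2q+r}\cdot\frac{q+d/v}{q+d/v^*}=\beta_d(v).$$
This proves Proposition 4.3 b). ∎
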